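# A variable preconditioning Krasnosel'skiĭ-Mann method for monotone inclusion problems: sharp bounds on the drift and, for sectorial operators, on the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a Tikhonov-regularized Krasnosel'skiĭ-Mann method for finding a zero of the sum of a maximally monotone operator and an $M$-cocoercive operator. Its preconditioners $M_k$ may change at every iteration within bounds $mM\preceq M_k\preceq LM$. Suppose that a solution exists, that the step size is below $2m$, and that the Tikhonov parameters $\varepsilon_k$ tend to zero and are not summable. We prove strong convergence to the solution of least $M$-norm whenever $M_{k+1}-M_k\preceq\rho\varepsilon_kM$ with $\rho<2$. The variation of the preconditioners need not be summable, and the statement fails for every $\rho>2$. For $\theta$-sectorial operators, the one-step form of the method needs no condition on the variation, provided that $L/m<\cot^2(\theta/2)$, the step size is small enough, and $1/\varepsilon_{k+1}-1/\varepsilon_k\to0$. The constant $\cot^2(\theta/2)$ is also optimal. With $\theta=\pi/n$, this covers maximally monotone operators that are $n$-cyclically monotone, $n\ge3$.

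**Keywords:** Krasnosel'skiĭ-Mann method; variable preconditioner; monotone inclusion problem; Tikhonov regularization; cyclic monotonicity

**Mathematics Subject Classification:** 47H05, 47J25, 65K05, 90C25

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given a maximally monotone operator $A:\mathcal H\to2^{\mathcal H}$ and a cocoercive operator $B:\mathcal H\to\mathcal H$, the monotone inclusion problem (MIP) asks for $x\in\mathcal H$ with

$$0\in Ax+Bx.\tag{1.1}$$

Convex minimization problems and many variational inequalities have this form. The standard tool for (1.1) is the forward-backward method, which goes back to Lions and Mercier [1]. Preconditioned versions were studied by Lorenz and Pock [2] and by Altiparmak and Karahan [3].

In general, the forward-backward method converges only weakly. To obtain strong convergence for a nonexpansive operator $T$, Boţ, Csetnek and Meier [4] inserted a Tikhonov factor $\delta_k$ into the Krasnosel'skiĭ-Mann method:

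$$(\mathbf{BCM19})\qquad x_{k+1}=\alpha_k\delta_kx_k+(1-\alpha_k)T(\delta_kx_k).$$

Boţ and Meier [5] extended the resulting forward-backward method to scalar step sizes of bounded variation.

In 2023, Artsawang [6] combined this idea with a fixed preconditioner $M$:

$$(\mathbf{A23})\qquad x_{k+1}=T\big(\alpha_k\delta_kx_k+(1-\alpha_k)T(\delta_kx_k)\big),\qquad T=(M+\lambda A)^{-1}(M-\lambda B).$$

Theorem 3.1 of [6] gives strong convergence for a solvable MIP when $B$ is $M$-cocoercive, $\lambda\in(0,1]$, $\liminf\alpha_k>0$, $\delta_k\to1$, $\sum(1-\delta_k)=\infty$, and both $(\alpha_k)$ and $(\delta_k)$ have bounded variation. In a fixed metric, it is known that Halpern-type methods for averaged operators do not need bounded variation of the anchoring parameters; see Suzuki [7].

Changing the preconditioner is harder, because the norm in which each step is nonexpansive changes with it. Combettes and Vũ [8, Theorem 4.1] proved weak convergence of

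$$(\mathbf{CV14})\qquad x_{k+1}=(M_k+\lambda A)^{-1}(M_k-\lambda B)x_k$$

for uniformly equivalent metrics and suitable step sizes, under the condition

$$M_{k+1}\preceq(1+\eta_k)M_k,\qquad \eta_k\ge0,\qquad\sum_k\eta_k<\infty.\tag{1.2}$$

Their strong convergence statements require further hypotheses, such as demiregularity. Condition (1.2) forces $(M_k)$ to converge pointwise. The same framework underlies later work, including [9] and the recent paper [10]. More general metrics are allowed in [11, 12], but there the new iterate is produced by an additional projection step in a fixed metric.

We extend (A23) to variable preconditioners satisfying $mM\preceq M_k\preceq LM$. Write $\varepsilon_k=1-\delta_k$, and assume that $B$ is $M$-cocoercive, that (1.1) is solvable, that $\varepsilon_k\to0$, and that $\sum\varepsilon_k=\infty$. Our contributions are the following.

- **General operators.** For $\lambda<2m$ and arbitrary $\alpha_k\in[0,1]$, strong convergence holds under a condition that includes both (1.2) and the nonsummable bound $M_{k+1}-M_k\preceq\rho\varepsilon_kM$ with $\rho<2$ (Theorem 3.1). This contains the theorem of [6]. The constant $2$ cannot be increased (Proposition 4.1).
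- **Sectorial operators.** Let $A$ and $B$ be $\theta$-sectorial, $\alpha_k=1$, $1/\varepsilon_{k+1}-1/\varepsilon_k\to0$, and $0<\lambda<m-L\tan^2(\theta/2)$. Then strong convergence holds for *every* sequence $(M_k)$ within the given bounds (Theorem 3.3). Such step sizes exist exactly when $L/m<\cot^2(\theta/2)$. If $L/m>\cot^2(\theta/2)$, divergence is possible for every step size, already in the plane (Proposition 4.2).

In the second result there is in general no objective function to decrease. We use instead a sharp inequality for cycles of arbitrary length in the graph of a sectorial operator (Theorem 3.2). To our knowledge, these results are new.

## 2. Preliminaries

This section fixes the notation and introduces the class of operators used in the second result.

For bounded self-adjoint operators, $P\preceq Q$ means that $\langle Px,x\rangle\le\langle Qx,x\rangle$ for all $x$. Let $M$ be bounded, self-adjoint and positive definite, with bounded inverse. We write $\langle x,y\rangle_M=\langle x,My\rangle$ and $\|x\|_M^2=\langle x,x\rangle_M$. An operator $B$ is *$M$-cocoercive* if

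$$\|Bx-By\|_{M^{-1}}^2\le\langle x-y,Bx-By\rangle\qquad\forall x,y\in\mathcal H.$$

An operator $A$ is *$n$-cyclically monotone* if $\sum_{k=1}^n\langle a_k,x_{k+1}-x_k\rangle\le0$ whenever $(x_k,a_k)\in\mathbf{gra}(A)$ and $x_{n+1}=x_1$. For $n=2$ this is monotonicity. Subdifferentials of convex functions have this property for all $n$.

**Lemma 2.1.** [13] *Let $A$ be maximally monotone.*

(i) *The set $A^{-1}(0)$ is closed and convex. If $a_k\in Ax_k$, $x_k\rightharpoonup x$ and $a_k\to a$, then $a\in Ax$.*

(ii) *If $F:\mathcal H\to\mathcal H$ is monotone and Lipschitz, then $A+F$ is maximally monotone.*

(iii) *If $A$ is strongly monotone, then $A^{-1}$ is single-valued and everywhere defined.*

(iv) *For $t>0$, the Yosida approximation $A_t=t^{-1}(I-(I+tA)^{-1})$ is Lipschitz on $\mathcal H$, and its graph is $\{(x+ta,a):a\in Ax\}$.*

**Definition 2.1.** Let $0<\theta<\pi/2$.

(i) A Lipschitz map $F:\mathcal H\to\mathcal H$ has *$\theta$-sectorial derivative* if, for every finite-dimensional subspace $V$, the derivative $J$ of $\mathbf{proj}_V\circ F|_V$ satisfies

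$$\langle Ju,v\rangle-\langle Jv,u\rangle\le\tan\theta\,\big(\langle Ju,u\rangle+\langle Jv,v\rangle\big)\qquad\forall u,v\in V\tag{2.1}$$

at almost every point of $V$.

(ii) An operator $A:\mathcal H\to2^{\mathcal H}$ is *$\theta$-sectorial* if there is a sequence of maps $F_j$ as in (i) with the following property: for every $(x,a)\in\mathbf{gra}(A)$ there are $x^j\to x$ with $F_j(x^j)\to a$.

Inequality (2.1) says that the numerical range of the complexification of $J$ lies in the sector $|\arg z|\le\theta$. Every map as in (i), for example the identity, is $\theta$-sectorial. If $A$ is $\theta$-sectorial, then so is $x\mapsto cA(\delta x)$ for $c,\delta>0$.

The next lemma provides nonlinear examples. The linear case of its first part is due to Asplund [14]. See Baillon and Haddad [15] for the related class of angle-bounded operators.

**Lemma 2.2.**

(i) *If $A$ is maximally monotone and $n$-cyclically monotone, $n\ge3$, then $A$ is $(\pi/n)$-sectorial.*

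(ii) *Let $K$ be a bounded linear operator from $\mathcal H$ to a Hilbert space $\mathcal G$. Let $F:\mathcal G\to\mathcal G$ be $\mu$-strongly monotone and $\Lambda$-Lipschitz, with $0<\mu<\Lambda$. Then $K^*\circ F\circ K$ is $\arccos(\mu/\Lambda)$-sectorial.*

*Proof.* (i) The identity is $n$-cyclically monotone, so Lemma 2.1(iv) shows that $A_t$ is too. This property passes to $\mathbf{proj}_V\circ A_t|_V$ and, through difference quotients, to its derivative $J$ wherever it exists. For $u_k=\cos(2\pi k/n)u+\sin(2\pi k/n)v$ we get

$$0\ge\frac2n\sum_{k=1}^n\langle Ju_k,u_{k+1}-u_k\rangle=\sin\frac{2\pi}n\big(\langle Ju,v\rangle-\langle Jv,u\rangle\big)-\Big(1-\cos\frac{2\pi}n\Big)\big(\langle Ju,u\rangle+\langle Jv,v\rangle\big).$$

This is (2.1) with $\theta=\pi/n$. Now take $F_j=A_{1/j}$ and $x^j=x+a/j$.

(ii) Wherever $\mathbf{proj}_{KV}\circ F|_{KV}$ is differentiable, its derivative has numerical range in $\{\operatorname{Re}z\ge\mu,\ |z|\le\Lambda\}$. It therefore satisfies (2.1) with $\cos\theta=\mu/\Lambda$. Preimages of null sets under the linear surjection $K:V\to KV$ are null, so the chain rule gives the claim. □

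## 3. Main results

Throughout this section, $A$ is maximally monotone, $B$ is $M$-cocoercive, and $S:=(A+B)^{-1}(0)\neq\emptyset$. We denote by $\bar x$ the point of $S$ with least $M$-norm. The preconditioners $M_k$ are bounded self-adjoint operators such that, for some $0<m\le L$,

$$mM\preceq M_k\preceq LM\qquad\forall k\ge1.\tag{3.1}$$

---

**Algorithm 1**

**Initialization:** Take $\lambda>0$, $(\alpha_k)\subset[0,1]$, $(\delta_k)\subset(0,1]$ and $x_1\in\mathcal H$. Put $\varepsilon_k=1-\delta_k$.

**Iterative steps:** Given $x_k$, set

$$c_k=\frac{\varepsilon_k}{2-\alpha_k}(M-M_k)x_k,\qquad T_k(y)=(M_k+\lambda A)^{-1}(M_ky-\lambda By-c_k),$$

$$x_{k+1}=T_k\big(\alpha_k\delta_kx_k+(1-\alpha_k)T_k(\delta_kx_k)\big).$$

---

If $M_k=M$, then $c_k=0$ and Algorithm 1 is (A23). The term $c_k$ makes the regularization refer to the same norm $\|\cdot\|_M$ at every iteration.

**In the convergence proofs we may assume that $M=I$.** To see this, equip $\mathcal H$ with $\langle\cdot,\cdot\rangle_M$ and replace $A,B,M_k$ by $M^{-1}A,M^{-1}B,M^{-1}M_k$. The iterates do not change. Since $\langle M^{-1}a,x\rangle_M=\langle a,x\rangle$, all hypotheses, including sectoriality, are preserved. After this reduction $B$ is $1$-cocoercive, and hence $1$-Lipschitz.

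**Assumption 3.1.**

(1) $\varepsilon_k\to0$ and $\sum_k\varepsilon_k=\infty$.

(2) There are $\rho\in[0,2)$ and numbers $t_k\in(0,1]$ with $\inf_kt_k>0$ such that, for all large $k$,

$$t_{k+1}M_{k+1}\preceq t_k(M_k+\rho\varepsilon_kM).$$

**Remark 3.1.** Condition (2) covers the following situations.

(a) Suppose that $M_{k+1}\preceq(1+\eta_k)M_k+\rho\varepsilon_kM$, where $\rho\in[0,2)$, $\eta_k\ge0$ and $\sum\eta_k<\infty$. Take $t_k=\prod_{j<k}(1+\eta_j)^{-1}$. This includes (1.2).

(b) Suppose only that $\|M_{k+1}-M_k\|\to0$. Choose $0\le\eta_k\to0$ with $M_{k+1}-M_k\preceq\eta_kM$. The whole assumption then holds with $\varepsilon_k=\eta_k+1/k$ for large $k$, $\rho=1$ and $t_k=1$.

(c) Suppose that $M_{k+1}=M_k$ except at indices $k_1<k_2<\cdots$, where any change within (3.1) is allowed, and that $\prod_{k_j<k<k_{j+1}}(1+\varepsilon_k/L)\ge L/m$ for all $j$. Take $\rho=1$ and $t_1=1$. Put $t_{k+1}=(m/L)t_k$ at the indices $k_j$, and $t_{k+1}=\min\{1,(1+\varepsilon_k/L)t_k\}$ elsewhere. Then $t_k\ge m/L$.

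**Theorem 3.1.** *Let $0<\lambda<2m$, let $(\alpha_k)\subset[0,1]$ be arbitrary, and let Assumption 3.1 hold. Then the sequence generated by Algorithm 1 converges strongly to $\bar x$.*

*Proof.* Assume that $M=I$. Write $\|\cdot\|_k=\|\cdot\|_{M_k}$, $z_k=x_k-\bar x$ and $\kappa=m-\lambda/2>0$.

Let $q=T_k(y)$ and $b=By-B\bar x$. Monotonicity of $A$ gives $\langle M_k(y-q)-\lambda b-c_k,q-\bar x\rangle\ge0$. Cocoercivity gives

$$\langle b,q-\bar x\rangle\ge\|b\|^2-\|b\|\|y-q\|\ge-\tfrac14\|y-q\|^2.$$

Therefore

$$\|q-\bar x\|_k^2\le\|y-\bar x\|_k^2-\kappa\|y-q\|^2-2\langle c_k,q-\bar x\rangle.\tag{3.2}$$

Put $y_k=\delta_kx_k$, $p_k=T_k(y_k)$, $u_k=\alpha_ky_k+(1-\alpha_k)p_k$, and

$$r_k=\big((1-\alpha_k)\|y_k-p_k\|^2+\|u_k-x_{k+1}\|^2\big)^{1/2},\qquad w_k=\varepsilon_k(1+\|z_k\|).$$

Applying (3.2) at $y_k$ and at $u_k$, and using the convexity of $\|\cdot\|_k^2$, we obtain

$$\|z_{k+1}\|_k^2\le\|y_k-\bar x\|_k^2-\kappa r_k^2-2\big\langle c_k,(1-\alpha_k)(p_k-\bar x)+z_{k+1}\big\rangle.\tag{3.3}$$

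Below, the constants in $O(\cdot)$ do not depend on $k$. Both $\|y_k-x_k\|$ and $\|c_k\|$ are $O(w_k)$, and

$$(1-\alpha_k)\|p_k-x_k\|\le r_k+O(w_k),\qquad\|x_{k+1}-x_k\|\le2r_k+O(w_k).\tag{3.4}$$

Hence the last term of (3.3) equals $-2\varepsilon_k\langle(I-M_k)x_k,z_k\rangle+O(w_kr_k+w_k^2)$. Also,

$$\|y_k-\bar x\|_k^2=\|z_k\|_k^2-2\varepsilon_k\langle M_kx_k,z_k\rangle+O(w_k^2).$$

It follows that

$$\|z_{k+1}\|_k^2\le\|z_k\|_k^2-2\varepsilon_k\|z_k\|^2-2\varepsilon_k\langle\bar x,z_k\rangle-\kappa r_k^2+O(w_kr_k+w_k^2).$$

By (3.4), we also have $\varepsilon_k\|z_{k+1}\|^2\le\varepsilon_k\|z_k\|^2+O(w_kr_k+w_k^2+\varepsilon_kr_k^2)$. Set $s_k=t_k\|z_k\|_k^2$. Assumption 3.1 and Young's inequality now give, for large $k$,

$$s_{k+1}\le s_k+t_k\Big[-(2-\rho)\varepsilon_k\|z_k\|^2-2\varepsilon_k\langle\bar x,z_k\rangle-\frac\kappa2r_k^2+O(w_k^2)\Big].\tag{3.5}$$

Next, we claim that for each $\eta>0$ and all large $k$,

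$$-2\varepsilon_k\langle\bar x,z_k\rangle\le\eta\varepsilon_k(1+\|z_k\|^2)+\frac\kappa2r_k^2.\tag{3.6}$$

Suppose that (3.6) fails along a subsequence. Along it, $\varepsilon_k>0$ and $-2\langle\bar x,z_k\rangle>\eta(1+\|z_k\|^2)$. Thus $z_k$ is bounded along the subsequence, and the failure of (3.6) then gives $r_k^2=O(\varepsilon_k)$. Consequently $x_{k+1}-x_k\to0$, and the vectors

$$\lambda^{-1}\big(M_k(u_k-x_{k+1})-c_k\big)+Bx_{k+1}-Bu_k\in(A+B)x_{k+1}$$

tend to zero along the subsequence. By Lemma 2.1, this subsequence of $(x_k)$ has a weak cluster point $x\in S$. It satisfies $-2\langle\bar x,x-\bar x\rangle\ge\eta$, which contradicts $\bar x=\mathbf{proj}_S(0)$. This proves (3.6).

Finally, let $0<\eta\le(2-\rho)/4$. For large $k$, the term $O(w_k^2)$ in (3.5) is at most $\eta\varepsilon_k(1+\|z_k\|^2)$. Since $t_k\|z_k\|^2\ge s_k/L$ and $t_k\le1$, we get

$$s_{k+1}\le(1-\gamma\varepsilon_k)s_k+2\eta\varepsilon_k,\qquad\gamma=\frac{2-\rho}{2L}.$$

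Equivalently, $s_{k+1}-2\eta/\gamma\le(1-\gamma\varepsilon_k)(s_k-2\eta/\gamma)$. As $\sum\varepsilon_k=\infty$, this yields $\limsup s_k\le2\eta/\gamma$. Letting $\eta\downarrow0$ gives $s_k\to0$, and so $x_k\to\bar x$. □

**Remark 3.2.** Taking $M_k=M$ and $m=L=1$ recovers [6, Theorem 3.1], where the projection is understood in the $M$-norm, as in the proof given there. If $\|M_k-M\|\to0$, Theorem 3.1 also holds with $c_k=0$. Indeed, omitting $c_k$ only adds a term $o(\varepsilon_k)(1+\|z_k\|^2)$ to (3.5).

For general monotone operators and $L>m$, condition (2) cannot simply be dropped (Proposition 4.2 with $\theta=\pi/2$). We now show that it can be dropped for sectorial operators. The key is the following inequality, which at the limiting values $\theta=0$ and $\theta=\pi/2$ becomes cyclic monotonicity and the Cauchy–Schwarz inequality, respectively.

**Theorem 3.2.** *Let $0<\theta<\pi/2$, and let $C$ be a finite sum of $\theta$-sectorial operators. If $N\ge2$, $v_k\in Cx_k$ for $1\le k\le N$, and $x_0=x_N$, then*

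$$\sum_{k=1}^N\langle v_k,x_{k-1}-x_k\rangle\le\sin\theta\,\Big(\sum_{k=1}^N\|v_k\|^2\Big)^{1/2}\Big(\sum_{k=1}^N\|x_{k-1}-x_k\|^2\Big)^{1/2}.\tag{3.7}$$

*No smaller constant works for all such $C$ and all $N$ in $\mathcal H=\mathbb R^2$.*

The proof builds a convolution multiplier that pairs nonnegatively with $C$. This strategy comes from Zames and Falb [16]. Our multiplier is a discrete counterpart of a combination of the time derivative and its Hilbert transform, a device used for linear parabolic equations by Kaplan [17]. We verify positivity by harmonic extension, as is customary for the half-Laplacian [18].

*Proof.* **Step 1: a holomorphic weight.** Put $\tau=\theta/\pi\in(0,1/2)$. For $z=t+\mathrm iy$ with $y>0$, define, using principal branches,

$$W(z)=e^{\mathrm i\theta/2}(1-e^{2\pi\mathrm iz})^{\tau-1}(1+e^{2\pi\mathrm iz})^{-\tau}.$$

Both numbers $|1\pm e^{2\pi\mathrm iz}|$ are at least $|\sin2\pi t|$, and one of them is at least $1$. Hence

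$$|W(t+\mathrm iy)|\le|\sin2\pi t|^{\tau-1}.\tag{3.8}$$

The right-hand side is locally integrable, which justifies the limits $y\downarrow0$ taken under integrals below.

The function $W$ has period $1$. With the even function $\varphi(t)=|2\sin\pi t|^{\tau-1}(2\cos\pi t)^{-\tau}$, its boundary values are

$$W(t)=\begin{cases}\mathrm i\,\varphi(t)e^{-\mathrm i\pi t},&0<t<1/2,\\-\mathrm ie^{\mathrm i\theta}\varphi(t)e^{-\mathrm i\pi t},&-1/2<t<0.\end{cases}\tag{3.9}$$

For $|\nu|\le\pi$, let

$$h(\nu)=\sin\theta\int_0^{1/2}\varphi(t)e^{\mathrm i\nu t}\,dt.$$

Then $\operatorname{Re}h(\nu)>0$ and $h(-\nu)=\overline{h(\nu)}$.

The function $W(z)e^{2\pi\mathrm iz}$ is a power series in $e^{2\pi\mathrm iz}$ without constant term, so its integral over a horizontal period vanishes. Letting $y\downarrow0$ and using (3.9), we find $h(\pi)=e^{\mathrm i\theta}\overline{h(\pi)}$. Thus $\arg h(\pi)=\theta/2$. For $0\le\nu\le\pi$ and $0<t<1/2$, we have $0\le\sin\nu t\le\sin\pi t$ and $\cos\nu t\ge\cos\pi t>0$. Therefore

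$$|\arg h(\nu)|\le\theta/2\qquad\forall\,|\nu|\le\pi.\tag{3.10}$$

**Step 2: the multiplier.** Extend $(x_k)$ periodically, and let $V$ be its linear span. Put $\omega_j=2\pi j/N$, $\nu_j=\omega_j-\pi$ and $\psi_j=\arg h(\nu_j)$. The increments of $(x_k)$ sum to zero over a period, so

$$x_k-x_{k-1}=\sum_{j=1}^{N-1}\xi_je^{\mathrm i\omega_jk},$$

where the $\xi_j$ lie in the complexification of $V$ and $\xi_{N-j}=\overline{\xi_j}$. Define

$$q_k=\sum_{j=1}^{N-1}e^{2\mathrm i\psi_j}\xi_je^{\mathrm i\omega_jk}.$$

Since $\psi_{N-j}=-\psi_j$, each $q_k$ is a real linear combination of $x_1,\dots,x_N$, with coefficients that depend only on $k$, $N$ and $\theta$. By (3.10),

$$|1-e^{2\mathrm i\psi_j}\cos\theta|^2=1-2\cos\theta\cos2\psi_j+\cos^2\theta\le\sin^2\theta.$$

Parseval's identity gives

$$\sum_{k=1}^N\|x_{k-1}-x_k+\cos\theta\,q_k\|^2\le\sin^2\theta\sum_{k=1}^N\|x_{k-1}-x_k\|^2.\tag{3.11}$$

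We shall prove that

$$\sum_{k=1}^N\langle v_k,q_k\rangle\ge0.\tag{3.12}$$

Granting this, the left-hand side of (3.7) is at most $\sum_k\langle v_k,x_{k-1}-x_k+\cos\theta\,q_k\rangle$. Then (3.7) follows from (3.11) and the Cauchy–Schwarz inequality.

**Step 3: a harmonic interpolant.** Define

$$G(z)=W(z)\sum_{j=1}^{N-1}\frac{\xi_j}{\overline{h(\nu_j)}}e^{\mathrm i\omega_jz},\qquad P_k(t)=\sum_{j=1}^{N-1}\frac{\xi_j}{\overline{h(\nu_j)}}e^{\mathrm i\omega_jk}e^{\mathrm i\nu_jt}.$$

The terms $j$ and $N-j$ of $P_k(t)$ are conjugate, so $P_k(t)\in V$ for real $t$. From (3.9) we obtain

$$\begin{aligned}
\operatorname{Re}G(k+t)&=0,&\operatorname{Re}\big(e^{-\mathrm i\theta}G(k+t)\big)&=\sin\theta\,\varphi(t)P_k(t)&&\text{if }0<t<\tfrac12,\\
\operatorname{Re}G(k+t)&=\sin\theta\,\varphi(t)P_k(t),&\operatorname{Re}\big(e^{-\mathrm i\theta}G(k+t)\big)&=0&&\text{if }-\tfrac12<t<0.
\end{aligned}\tag{3.13}$$

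By the definition of $h$,

$$\int_{k-1/2}^k\operatorname{Re}G(t)\,dt=x_k-x_{k-1},\qquad\int_k^{k+1/2}\operatorname{Re}\big(e^{-\mathrm i\theta}G(t)\big)\,dt=q_k.\tag{3.14}$$

The function $G$ is a power series in $e^{2\pi\mathrm iz/N}$ without constant term, so it has an $N$-periodic primitive. The real part $X(t,y)\in V$ of this primitive is harmonic, and $G=X_t-\mathrm iX_y$. By (3.8),

$$\|G(t+\mathrm iy)\|\le\text{const}\cdot e^{-2\pi y/N}|\sin2\pi t|^{\tau-1}.$$

Integrating first along the line $t=1/4$ and then horizontally, we see that $X$ is bounded. We also see that it has a limit $X(t,0)$ as $y\downarrow0$, and that this limit is an indefinite integral of $\operatorname{Re}G(t)$. Choose the additive constant so that $X(1/4,0)=x_0$. Then (3.13) and (3.14) give

$$X(t,0)=x_k\qquad\text{for }k<t<k+\tfrac12.\tag{3.15}$$

**Step 4: positivity.** Let $F:V\to V$ be smooth, with derivative satisfying (2.1) everywhere. For $y>0$, set

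$$\Phi(y)=\int_0^N\big\langle F(X),\cos\theta\,X_t-\sin\theta\,X_y\big\rangle\,dt=\int_0^N\big\langle F(X),\operatorname{Re}(e^{-\mathrm i\theta}G)\big\rangle\,dt.$$

Write $J=F'(X)$. We differentiate, use $X_{yy}=-X_{tt}$, and integrate by parts in the periodic variable $t$. This gives

$$\Phi'(y)=\int_0^N\Big[\cos\theta\big(\langle JX_y,X_t\rangle-\langle JX_t,X_y\rangle\big)-\sin\theta\big(\langle JX_y,X_y\rangle+\langle JX_t,X_t\rangle\big)\Big]dt\le0.$$

Since $\Phi(y)\to0$ as $y\to\infty$, we have $\Phi\ge0$. Letting $y\downarrow0$ and using (3.13)–(3.15), we obtain

$$\sum_{k=1}^N\langle F(x_k),q_k\rangle\ge0.\tag{3.16}$$

Now let $F$ be as in Definition 2.1(i). Condition (2.1) is linear in $J$, so it holds for the mollifications of $\mathbf{proj}_V\circ F|_V$. These converge uniformly and $q_k\in V$, so (3.16) holds for $F$.

The vectors $q_k$ depend continuously on $(x_1,\dots,x_N)$. Passing to the limit in Definition 2.1(ii) therefore proves (3.12) for a $\theta$-sectorial operator. Finally, (3.12) is additive in the operator, so it holds for $C$.

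**Step 5: optimality.** In $\mathbb R^2=\mathbb C$, take $Cx=e^{\mathrm i\theta}x$ and $x_k=e^{-2\pi\mathrm ik/N}$. The left-hand side of (3.7) is then $\sin(\theta-\pi/N)$ times the product of the two square roots. Let $N\to\infty$. □

The next lemma passes from cycles to open chains. It is a discrete nonlinear analogue of de Simon's maximal regularity estimate [19].

**Lemma 3.1.** *Let $C$ be as in Theorem 3.2, and suppose that it is maximally monotone and $\varepsilon$-strongly monotone. If $\mu>0$ and $v_k\in Cx_k$ for $0\le k\le N$, then, with $d_k=x_k-x_{k+1}$,*

$$\mu^2\cos^2\theta\sum_{k=0}^{N-1}\|d_k\|^2\le\sum_{k=0}^{N-1}\|v_{k+1}-\mu d_k\|^2+4\Big(1+\frac\mu\varepsilon\Big)\|v_0\|^2.$$

*Proof.* Call $v_{k+1}-\mu d_k$ the *defect* of the step from $x_k$ to $x_{k+1}$. For a closed cycle, put $U^2=\sum\|v_k\|^2$ and $D^2=\sum\|d_k\|^2$. By (3.7), the sum of the squared norms of the defects is at least

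$$U^2-2\mu UD\sin\theta+\mu^2D^2\ge\mu^2D^2\cos^2\theta.\tag{3.17}$$

We close the given chain with two proximal point trajectories. Let $y_0=x_0$, $u_0=v_0$, and

$$y_{j+1}=(I+\mu^{-1}C)^{-1}y_j,\qquad u_{j+1}=\mu(y_j-y_{j+1})\in Cy_{j+1}.$$

Strong monotonicity gives $\langle u_j-u_{j+1},u_{j+1}\rangle\ge(\varepsilon/\mu)\|u_{j+1}\|^2$, so $\|u_{j+1}\|\le(1+\varepsilon/\mu)^{-1}\|u_j\|$. Hence

$$\sum_{j\ge0}\|u_j\|^2\le(1+\mu/\varepsilon)\|v_0\|^2.$$

Moreover, $\|y_j-p\|\le\|u_j\|/\varepsilon\to0$, where $p$ is the zero of $C$. Define $(y_j',u_j')$ in the same way, starting from $(x_N,v_N)$.

Apply (3.17) to the cycle

$$y_l,\dots,y_1,\ x_0,\dots,x_N,\ y_1',\dots,y_l',\ y_l.$$

The step from $y_{j+1}$ to $y_j$ has defect $u_j+u_{j+1}$, whose norm is at most $2\|u_j\|$. The steps from $y_j'$ to $y_{j+1}'$ have defect zero. The closing step has defect $u_l-\mu(y_l'-y_l)$, which tends to zero as $l\to\infty$. Keeping only the original increments in $D^2$ and letting $l\to\infty$ proves the lemma. □

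**Theorem 3.3.** *Let $A$ and $B$ be $\theta$-sectorial, where $0<\theta<\pi/2$. Suppose that $\alpha_k=1$ and $\varepsilon_k>0$ for all $k$, and that*

$$\varepsilon_k\to0,\qquad\frac1{\varepsilon_{k+1}}-\frac1{\varepsilon_k}\to0.\tag{3.18}$$

*If*

$$0<\lambda<m-L\tan^2(\theta/2),\tag{3.19}$$

*then, for every sequence $(M_k)$ satisfying (3.1), the sequence generated by Algorithm 1 converges strongly to $\bar x$.*

Conditions of the type (3.18) go back to Lions [20]. An example is $\varepsilon_k=(k+1)^{-p}$ with $0<p<1$.

*Proof.* Assume that $M=I$, and put $d_k=x_k-x_{k+1}$. Since $\alpha_k=1$, the algorithm reads

$$M_kd_k=\lambda a_{k+1}+\lambda B(\delta_kx_k)+\varepsilon_kx_k,\qquad a_{k+1}\in Ax_{k+1}.\tag{3.20}$$

**Step 1: the regularization path.** For $\varepsilon\in(0,1)$, the operator

$$C_\varepsilon x=\lambda Ax+\lambda B((1-\varepsilon)x)+\varepsilon x$$

satisfies the hypotheses of Lemma 3.1. Let $p_\varepsilon$ be its zero. We adapt the classical argument of Browder [21] to show that $p_\varepsilon\to\bar x$ as $\varepsilon\downarrow0$.

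With $b=B((1-\varepsilon)p_\varepsilon)-B\bar x$, monotonicity of $A$ and cocoercivity of $B$ give

$$0\ge\lambda\langle b,p_\varepsilon-\bar x\rangle+\varepsilon\langle p_\varepsilon,p_\varepsilon-\bar x\rangle,\qquad\langle b,p_\varepsilon-\bar x\rangle\ge\|b\|^2-\varepsilon\|b\|\|p_\varepsilon\|\ge-\frac{\varepsilon^2}4\|p_\varepsilon\|^2.$$

Thus $(1-\lambda\varepsilon/4)\|p_\varepsilon\|\le\|\bar x\|$. Also, $\lambda(A+B)p_\varepsilon$ contains a vector of norm at most $(1+\lambda)\varepsilon\|p_\varepsilon\|$. By Lemma 2.1, every weak cluster point of $p_\varepsilon$ lies in $S$. It has norm at most $\|\bar x\|$, so it equals $\bar x$. Since $\limsup\|p_\varepsilon\|\le\|\bar x\|$, the convergence is strong.

For $k\ge2$, define the normalized residual

$$R_k=\varepsilon_k^{-1}\|\lambda a_k+\lambda B(\delta_kx_k)+\varepsilon_kx_k\|.$$

Strong monotonicity gives $\|x_k-p_{\varepsilon_k}\|\le R_k$.

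**Step 2: an estimate on blocks.** Put

$$\mu=\frac{L+m-\lambda}2,\qquad r=\frac{L-m+\lambda}2,\qquad\gamma=\mu\cos\theta-r.$$

Since $\tan^2(\theta/2)=(1-\cos\theta)/(1+\cos\theta)$, condition (3.19) gives $\gamma>0$. Fix

$$K_0=4\sqrt{1+\mu}/\gamma,\qquad K=16(L+1)^2K_0^2.$$

For a large index $n$, write $\varepsilon=\varepsilon_n$, $\delta=1-\varepsilon$ and $N=\lceil K/\varepsilon\rceil$. Then $K\le\varepsilon N\le K+1$. From now on, $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly for $n\le k\le n+N$. By (3.18), $|1/\varepsilon_k-1/\varepsilon|=o(1)N$ on this block, and so $|\varepsilon_k-\varepsilon|=o(1)\varepsilon$.

For $n\le k\le n+N$, set

$$v_k=\lambda a_k+\lambda B(\delta x_k)+\varepsilon x_k\in C_\varepsilon x_k,\qquad e_k=\lambda\big(B(\delta x_k)-B(\delta_kx_k)\big)+(\varepsilon-\varepsilon_k)x_k.$$

Then $\varepsilon_kR_k=\|v_k-e_k\|$ and $\|v_n\|=\varepsilon R_n$. Put $D=\big(\sum_{k=n}^{n+N-1}\|d_k\|^2\big)^{1/2}$. On the block we have $\|x_k\|\le\|p_\varepsilon\|+R_n+\sqrt ND$, and therefore

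$$\|e_k\|\le o(1)\,\varepsilon\,(1+R_n+\sqrt ND).\tag{3.21}$$

For $n\le k<n+N$, let $b_k=B(\delta x_k)-B(\delta x_{k+1})$. Equation (3.20) becomes

$$v_{k+1}=M_kd_k-\lambda b_k-\varepsilon d_k+e_k.$$

Cocoercivity gives $\|b_k\|^2\le\delta\langle b_k,d_k\rangle\le\langle b_k,d_k\rangle$, so $\|b_k-\frac12d_k\|\le\frac12\|d_k\|$. By (3.1), $\|M_kd_k-\frac{L+m}2d_k\|\le\frac{L-m}2\|d_k\|$. Hence

$$\|v_{k+1}-\mu d_k\|\le(r+\varepsilon)\|d_k\|+\|e_k\|.\tag{3.22}$$

Apply Lemma 3.1 to $C_\varepsilon$ and $x_n,\dots,x_{n+N}$. Using Minkowski's inequality, (3.21), (3.22) and $\varepsilon N\le K+1$, we obtain

$$\mu D\cos\theta\le(r+\varepsilon)D+o(1)\big(\sqrt\varepsilon(1+R_n)+D\big)+2\sqrt{1+\mu}\,\sqrt\varepsilon R_n.$$

Since $\gamma>0$, it follows that for all large $n$,

$$D\le\sqrt\varepsilon\,\big(K_0R_n+o(1)\big).\tag{3.23}$$

In particular,

$$\max_{n\le k\le n+N}\|x_k-p_{\varepsilon_n}\|\le R_n+\sqrt{K+1}\,\big(K_0R_n+o(1)\big).\tag{3.24}$$

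**Step 3: contraction of the residual.** By (3.21) and (3.23), $\|e_k\|\le o(1)\varepsilon(1+R_n)$ on the block. Choose $k\in\{n,\dots,n+N-1\}$ with $\|d_k\|\le D/\sqrt N$, and put $n'=k+1$. Since $\mu+r=L$, inequalities (3.22) and (3.23) give

$$\varepsilon_{n'}R_{n'}\le(L+1)\|d_k\|+\|e_k\|+\|e_{k+1}\|\le\varepsilon\Big(\frac14R_n+o(1)(1+R_n)\Big).$$

Thus, for every large $n$, there is $n'\in(n,n+N]$ with $R_{n'}\le\frac12R_n+o(1)$.

Iterating $n\mapsto n'$ produces indices $n_1<n_2<\cdots$ with $R_{n_j}\to0$. The blocks starting at these indices cover all $k\ge n_1$. By (3.24) and Step 1, $x_k\to\bar x$. □

Lemma 2.2 now gives a statement in terms of classical notions only.

**Corollary 3.1.** *Let $A$ and $B$ be $n$-cyclically monotone, $n\ge3$. Let $\alpha_k=1$, let $\varepsilon_k>0$ satisfy (3.18), and let*

$$0<\lambda<m-L\tan^2\frac{\pi}{2n}.$$

*Then Algorithm 1 converges strongly to $\bar x$ for every sequence $(M_k)$ satisfying (3.1).*

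*Proof.* Both operators are maximally monotone, so both are $(\pi/n)$-sectorial by Lemma 2.2(i). Apply Theorem 3.3. □

The admissible range is $L/m<3$ for $n=3$, and $L/m<3+2\sqrt2$ for $n=4$. For convex minimization, where $A=\partial f$ and $B=\nabla g$, every $n$ is allowed, so the step size condition reduces to $0<\lambda<m$.

## 4. Examples

We give two explicit examples showing that the constants $2$ and $\cot^2(\theta/2)$ are optimal. In both, $M=I$, $B=0$, $\alpha_k=1$, and $\lambda>0$ is arbitrary. The operator $A$ is linear, so the algorithm is

$$M_k(x_k-x_{k+1})=\lambda Ax_{k+1}+\varepsilon_kx_k.\tag{4.1}$$

We regard $\mathbb C$ as a real Hilbert space. For $\mu\in\mathbb R$ and $\beta\in\mathbb C$, the map $z\mapsto\mu z+\beta\bar z$ is self-adjoint, with eigenvalues $\mu\pm|\beta|$.

**Proposition 4.1.** *Let $\rho>2$ and $0<m<1<L$. On the real Hilbert space $\ell^2(\mathbb N;\mathbb C)$ there exist*

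- *a bounded skew-adjoint operator $A$ with $S=\{0\}$,*
- *a nonincreasing sequence $\varepsilon_k\to0$ with $\sum\varepsilon_k=\infty$,*
- *a norm-convergent sequence $(M_k)$ satisfying (3.1) and $\|M_{k+1}-M_k\|\le\rho\varepsilon_k$,*

*such that Algorithm 1 generates an unbounded sequence for some $x_1$.*

*Proof.* Fix $\sigma>0$ with $2(1+\sigma)<\rho$. For small $\omega>0$, put

$$\varepsilon=\omega^{3/2},\qquad\zeta=(1+\sigma\varepsilon)e^{-\mathrm i\omega},\qquad\beta=\frac{\varepsilon+(1+\mathrm i\omega)\zeta-1}{1-\bar\zeta}.$$

Then $1-\zeta+\beta(1-\bar\zeta)=\mathrm i\omega\zeta+\varepsilon$. Hence every real multiple of the growing sequence $(\zeta^l)_{l\ge0}$ solves (4.1) in $\mathbb C$, with $\lambda Az=\mathrm i\omega z$, constant parameter $\varepsilon$, and preconditioners $z\mapsto z+\beta e^{-2\mathrm i\omega l}\bar z$.

As $\omega\downarrow0$, the numerator of $\beta$ is $(1+\sigma)\varepsilon+O(\omega^2)$ and its denominator is $-\mathrm i\omega+O(\omega^{3/2})$. Thus $\beta\to0$, and consecutive preconditioners differ in norm by

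$$2|\beta|\sin\omega=\big(2(1+\sigma)+o(1)\big)\varepsilon.$$

Choose $\omega_j\downarrow0$ so small that the corresponding numbers $\varepsilon^{(j)},\zeta_j,\beta_j$ satisfy

$$\varepsilon^{(j)}\le\tfrac14,\qquad|\beta_j|\le\min\{\tfrac12,1-m,L-1\},\qquad2|\beta_j|\sin\omega_j\le\rho\varepsilon^{(j)}.$$

Let $\lambda A$ multiply the $j$th coordinate by $\mathrm i\omega_j$. For indices $1=n_1<n_2<\cdots$ to be chosen, put $\varepsilon_k=\varepsilon^{(j)}$ when $n_j\le k<n_{j+1}$. Let $M_k$ act on the $j$th coordinate by

$$z\mapsto z+\beta_je^{-2\mathrm i\omega_jl}\bar z,\qquad l=\min\{\max\{k-n_j,0\},\,n_{j+1}-n_j\}.$$

Only one block of $M_k$ changes at each step, so the required bounds hold. Since $\beta_j\to0$, the sequence $(M_k)$ converges in norm.

Suppose that $n_1,\dots,n_j$ have been chosen. The steps $k<n_j$ then act on the $j$th coordinate by known real-linear maps. These maps are invertible, because $M_k\succeq\frac12I$ and $\varepsilon_k\le\frac14$. Choose the $j$th coordinate of $x_1$, of modulus at most $2^{-j}$, so that the $j$th coordinate of $x_{n_j}$ is a positive real number $s_j$. Then choose $n_{j+1}$ so large that

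$$s_j|\zeta_j|^{n_{j+1}-n_j}\ge j\qquad\text{and}\qquad(n_{j+1}-n_j)\varepsilon^{(j)}\ge1.$$

This gives $\|x_{n_{j+1}}\|\ge j$ and $\sum\varepsilon_k=\infty$. □

**Proposition 4.2.** *Let $0<\theta\le\pi/2$, $L/m>\cot^2(\theta/2)$ and $\varepsilon_k\to0$. On $\mathcal H=\mathbb C$ there are an operator $Az=ce^{\mathrm i\theta}z$ with $c>0$, preconditioners satisfying (3.1), and an initial point for which $\|x_k\|\to\infty$ geometrically. The operator $A$ is maximally monotone. It is $\theta$-sectorial if $\theta<\pi/2$, and $n$-cyclically monotone if $\theta=\pi/n$.*

*Proof.* Define $\phi\in(0,\pi/2)$ by $\sin\phi=(L-m)/(L+m)$. The hypothesis means that $\sin\phi>\cos\theta$, so we can choose $\chi$ with $\pi/2-\theta<\chi<\phi$.

Put $s=\sqrt{mL}$ and $\mu=(m+L)/2$. Since $\cos\chi>\cos\phi=s/\mu$, we have $|se^{-\mathrm i\chi}-\mu|<(L-m)/2$. Since $\cos(\theta+\chi)<0$, for small $c>0$ the number

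$$\zeta=\Big(1+\frac{\lambda c}se^{\mathrm i(\theta+\chi)}\Big)^{-1}$$

has modulus greater than $1$.

Set $x_k=\zeta^k$, $d_k=x_k-x_{k+1}$ and $w_k=\lambda Ax_{k+1}+\varepsilon_kx_k$. Then

$$\frac{w_k}{d_k}=se^{-\mathrm i\chi}+\frac{\varepsilon_k}{1-\zeta}.$$

Thus there is $k_0$ such that $\beta_k=(w_k-\mu d_k)/\overline{d_k}$ satisfies $|\beta_k|\le(L-m)/2$ for $k\ge k_0$. For these $k$, the operators $M_kz=\mu z+\beta_k\bar z$ satisfy (3.1) and (4.1).

For $k<k_0$, take $M_k=\mu_kI$ with $\mu_k\in\{m,L\}\setminus\{\varepsilon_k\}$. These steps are invertible, so some initial point reaches $\zeta^{k_0}$ at time $k_0$.

Maximal monotonicity and sectoriality of $A$ are immediate. Now let $\theta=\pi/n$, and write an $n$-cycle as $y_k=\sum_{j=0}^{n-1}\xi_je^{2\pi\mathrm ijk/n}$. Then

$$\sum_{k=1}^n\langle Ay_k,y_k-y_{k+1}\rangle=cn\sum_{j=1}^{n-1}|\xi_j|^2\operatorname{Re}\big(e^{\mathrm i\theta}(1-e^{-2\pi\mathrm ij/n})\big)\ge0,$$

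because $|\arg(1-e^{-2\pi\mathrm ij/n})|\le\pi/2-\pi/n$. This last property of rotations is due to Asplund [14]. □

## 5. Conclusions

We extended the strong convergence theorem of [6] to preconditioners whose variation need not be summable. For general monotone inclusions, a drift of $\rho\varepsilon_k$ per step is admissible for $\rho<2$ and can cause divergence for $\rho>2$. For $\theta$-sectorial operators, arbitrary changes are admissible when $L/m<\cot^2(\theta/2)$ and can cause divergence when $L/m>\cot^2(\theta/2)$.

The second convergence result is proved for $\alpha_k=1$, under (3.18) and (3.19). We do not claim that the step size bound (3.19) is optimal. The boundary cases $\rho=2$ and $L/m=\cot^2(\theta/2)$ are not settled here.

## Use of AI tools declaration

This article was written by an AI system.

## References

1. P. L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.*, **16** (1979), 964–979.
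2. D. A. Lorenz, T. Pock, An inertial forward-backward algorithm for monotone inclusions, *J. Math. Imaging Vis.*, **51** (2015), 311–325.
3. E. Altiparmak, I. Karahan, A new preconditioning algorithm for finding a zero of the sum of two monotone operators and its application to image restoration problems, *Int. J. Comput. Math.*, **99** (2022), 2482–2498.
4. R. I. Boţ, E. R. Csetnek, D. Meier, Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces, *Optim. Method. Softw.*, **34** (2019), 489–514.
5. R. I. Boţ, D. Meier, A strongly convergent Krasnosel'skiĭ-Mann-type algorithm for finding a common fixed point of a countably infinite family of nonexpansive operators in Hilbert spaces, *J. Comput. Appl. Math.*, **395** (2021), 113589.
6. N. Artsawang, Accelerated preconditioning Krasnosel'skiĭ-Mann method for efficiently solving monotone inclusion problems, *AIMS Mathematics*, **8** (2023), 28398–28412.
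7. T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, *Proc. Amer. Math. Soc.*, **135** (2007), 99–106.
8. P. L. Combettes, B. C. Vũ, Variable metric forward-backward splitting with applications to monotone inclusions in duality, *Optimization*, **63** (2014), 1289–1318.
9. L. E. Glaudin, Variable metric algorithms driven by averaged operators, arXiv:1807.04027, 2018.
10. Y. Suzuki, S. Ono, Learning variable metrics for convergent proximal splitting algorithms, arXiv:2610.22204, 2026.
11. M. N. Bùi, P. L. Combettes, Warped proximal iterations for monotone inclusions, *J. Math. Anal. Appl.*, **491** (2020), 124315.
12. P. Giselsson, Nonlinear forward-backward splitting with projection correction, *SIAM J. Optim.*, **31** (2021), 2199–2226.
13. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Cham: Springer, 2017.
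14. E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, *Proc. Sympos. Pure Math.*, **18**, Part 1 (1970), 1–9.
15. J. B. Baillon, G. Haddad, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, *Israel J. Math.*, **26** (1977), 137–150.
16. G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control*, **6** (1968), 89–108.
17. S. Kaplan, Abstract boundary value problems for linear parabolic equations, *Ann. Scuola Norm. Sup. Pisa*, **20** (1966), 395–419.
18. L. Caffarelli, L. Silvestre, An extension problem related to the fractional Laplacian, *Comm. Partial Differential Equations*, **32** (2007), 1245–1260.
19. L. de Simon, Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine, *Rend. Sem. Mat. Univ. Padova*, **34** (1964), 205–223.
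20. P. L. Lions, Approximation de points fixes de contractions, *C. R. Acad. Sci. Paris Sér. A-B*, **284** (1977), A1357–A1359.
21. F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.*, **24** (1967), 82–90.
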